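# FROM 2 TO π: WORST-CASE LEARNING RATE LIMITS FOR INCREMENTAL GRADIENT DESCENT ON RIDGE REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Incremental gradient descent (IGD) is SGD run in a fixed cyclic order. For ridge regression with $N$ samples, data matrix $A$ and regularization weight $\mu$, the paper *Training by Vanilla SGD with Larger Learning Rates* argues from a matrix AM-GM conjecture that IGD tolerates learning rates up to $2N/(\mu+\|A\|^2)$. We determine how much of this range can be guaranteed. For every $N\ge2$ and every learning rate $t\le N/\mu$, we find the exact worst-case rate of convergence or divergence over all data with $\|A\|^2\le S$. The same bound holds globally for convex losses with matching curvature bounds. When $0<\mu\le NS/\pi$, the guaranteed range ends at $\sigma_*/S$, up to a factor $(1+\pi/N)^2$, where the explicit constant $\sigma_*$ rises from $2$ to $\pi$ as $\mu$ grows. In a fixed dimension $d$, learning rates of order $N$ are guaranteed if $\mu>WdS$ and are not if $\mu<WdS$, where $W=0.278\ldots$. We also find the best constant in the AM-GM inequality for the spectral radius of an ordered product of positive semidefinite matrices.

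## 1 INTRODUCTION

Consider a finite sum with weight decay,

$$f(x)=\sum_{j=1}^N f_j(x),\qquad f_j(x)=h_j(x)+\frac{\mu}{2N}\|x\|^2,\qquad x\in\mathbb R^d. \tag{1}$$

The basic example is ridge regression, where $h_j(x)=\frac12(a_j^{\mathrm T}x-b_j)^2$ and the $a_j^{\mathrm T}$ are the rows of $A$. With indices of components read modulo $N$, IGD with learning rate $t$ is

$$x_j=x_{j-1}-t\nabla f_j(x_{j-1}). \tag{2}$$

For ridge regression, one epoch is an affine map with linear part

$$K=(qI-ta_Na_N^{\mathrm T})\cdots(qI-ta_1a_1^{\mathrm T}),\qquad q=1-t\mu/N. \tag{3}$$

Suppose we know that $\|A\|^2\le S$. Requiring each factor in Eq.(3) to contract gives the classical range $t<2/(S+\mu/N)$, which shrinks as $\mu$ grows. The work (Anonymous, Section 5 and Example 3), which we call the source paper, proposes the far larger range $t<2N/(S+\mu)$. Its derivation assumes that the factors commute and applies a conjectured AM-GM inequality for positive semidefinite matrices. At large learning rates, however, the factors need not be positive semidefinite.

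We replace that inequality by an exact one. Our **upper** and **lower** bounds are as follows.

- We find the **exact worst-case growth factor** of IGD for every $N\ge2$ and $t\le N/\mu$, with unrestricted dimension (Theorems 1 and 2). Whenever it exceeds $q$, ridge regression on trigonometric features attains it. The upper bound is global and covers smooth convex losses. For $tS>2q$, the worst growth per epoch follows a **sine law**: it is $\big(q/\sin\frac{\pi q}{tS}\big)^N$ up to a factor $O(N)$ (Theorem 3).

- For $0<\mu\le NS/\pi$, we locate the **end of the guaranteed range** within a factor $(1+\pi/N)^2$ (Theorem 4). For large $N$, weight decay does enlarge the range, as the source paper suggests. The gain is from $2/S$ to at most $\pi/S$, rather than by a factor $N$.

- For ridge regression in a fixed dimension, we find the **critical regularization** above which learning rates of order $N$ are guaranteed, and the exact leading constant of that range (Theorem 5).

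- We prove the **sharp matrix AM-GM inequality** for the spectral radius of a product in a fixed order, for every length and dimension (Theorem 6).

## 2 RELATED WORK

Without weight decay, IGD on least squares is the relaxed Kaczmarz method, a form of SOR. Its rate is studied in (Oswald, 1994; Oswald & Zhou, 2015; Hansen & Hochstenbach, 2026; Yu & Diakonikolas, 2026), and the related worst case of cyclic coordinate descent in (Sun & Ye, 2016). This theory concerns relaxation parameters below 2, where no step expands. We study the regime in which single steps do expand, and we know of no earlier sharp bound there in terms of $\|A\|$. For full-batch gradient descent, weight decay lowers the stability threshold on a quadratic; see (Saether et al., 2026) for its effect on networks.

The symmetrized matrix AM-GM conjecture is due to Recht & Ré (2012). It was disproved in (Lai & Lim, 2020; De Sa, 2020), and a variant is studied in (Liu, 2026). For a fixed order, Recht & Ré prove a norm inequality with the extra factor $d^N$. They also show that harmonic frames nearly attain this factor for large $N$, crediting the planar example to Harrow. Our extremal data are these same frames. What is new is that they are exactly extremal, both for that product and for the shifted product in Eq.(3).

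Two proof ideas are borrowed. The weighted Parseval argument behind Lemma 4 is that of the circle criterion (Zames, 1966); related arguments give convergence rates in (Boczar et al., 2015; Lessard et al., 2016). The passage to a Gram matrix in Theorem 6 follows the treatment of products of projections in (Feshchenko, 2019).

## 3 PRELIMINARIES

### 3.1 NOTATIONS

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\rho$ for the spectral radius, and $\mathrm i$ for the imaginary unit. Later factors of a product stand on the left. Throughout, $N\ge2$, $S>0$, $\mu\ge0$, and

$$q=1-t\mu/N,\qquad \sigma=tS.$$

### 3.2 ASSUMPTIONS

Section 4 uses the following assumptions. The dimension is arbitrary.

(A.1) Each $h_j$ is $C^2$, and there are matrices $G_j$ with $0\preceq\nabla^2h_j(x)\preceq G_j$ for all $x$.

(A.2) $\|\sum_jG_j\|\le S$, and $\|G_j\|\le mS/N$ for all $j$, where $m\in\{1,\dots,N\}$ is given.

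(A.3) $t>0$ and $t\mu\le N$, so that $0\le q\le1$.

**Remark 1.** *For ridge regression, $G_j=a_ja_j^{\mathrm T}$ and $\|\sum_jG_j\|=\|A\|^2$. For logistic regression, $G_j=a_ja_j^{\mathrm T}/4$. The parameter $m$ records optional knowledge of the row norms, and $m=N$ imposes nothing.*

**Definition 1.** *The growth factor of IGD on a problem is the infimum of the $r>0$ for which there is a constant $C$ such that any two runs satisfy $\|x_j-x_j'\|\le Cr^j\|x_0-x_0'\|$ for all $j$. The learning rate is stable if the growth factor is less than $1$.*

At a stable learning rate, a power of the epoch map is a contraction. The end-of-epoch iterates then converge linearly, from every start, to a single point. This point is the minimizer when interpolation holds, and is in general biased otherwise. For ridge regression, the growth factor is $\rho(K)^{1/N}$.

## 4 RESULTS FOR CONVEX LOSSES

This section shows that the worst growth factor under (A.1)–(A.3) is the number $R$ defined below. Proofs are in Appendix A.1. For $r>q$, put

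$$\phi_r(u)=\operatorname{Re}\frac1{q+re^{\mathrm iu}},\qquad 
\Phi_k(r)=\frac1N\sum_{l=1}^k\phi_r\Big(\frac{\pi(2l-k-1)}N\Big),\qquad 
M(r)=\max_{1\le k\le m}\Phi_k(r),$$

and

$$R=\inf\{r>q:\ \sigma M(r)<1\}. \tag{4}$$

**Lemma 1.** *Let $r>q\ge0$ and $u_r=\arccos(-q/r)$. The function $\phi_r$ is even and decreases on $[0,\pi]$. Within $[-\pi,\pi]$ it is positive exactly on $(-u_r,u_r)$, and it is concave there. For each $u$, the quantity $(q+r)\max\{\phi_r(u),0\}$ is nonincreasing in $r$.*

**Lemma 2.** *For $r>q\ge0$,*

$$M(r)=\max\Big\{\frac1N\sum_{l=1}^{N}\beta_l\,\phi_r\Big(u+\frac{2\pi l}N\Big):\ u\in\mathbb R,\ 0\le\beta_l\le1,\ \sum_l\beta_l\le m\Big\}.$$

*Moreover, $M$ is continuous and strictly decreases to $0$. Hence either $R=q$, or $R$ is the unique solution of $\sigma M(R)=1$.*

### 4.1 NECESSARY CONDITION

We first recall the harmonic frames. For $1\le k\le n$, consider the angles $\pi(2l-k-1)/n$, $l=1,\dots,k$. Let $U$ be the real block diagonal $k\times k$ matrix with a plane rotation for each positive angle, and a block $1$ if $k$ is odd. Let $c\in\mathbb R^k$ have entries $(\sqrt2,0)$ in each plane and $1$ in the remaining block. Set

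$$c_j=U^{j-1}c,\qquad j=1,\dots,n.$$

These are trigonometric features at equally spaced points.

**Lemma 3.** *We have $\|c_j\|^2=k$ and $\sum_{j=1}^nc_jc_j^{\mathrm T}=nI$. For all real $q$ and $\eta$,*

$$\prod_{j=1}^n(qI-\eta c_jc_j^{\mathrm T})=\pm\big(U^{-1}(qI-\eta cc^{\mathrm T})\big)^n.$$

**Theorem 1.** *Under (A.3), some ridge regression problem satisfying (A.1) and (A.2) has growth factor at least $R$. If $R>q$, one may take $a_j=\sqrt{S/N}\,c_j$, with $n=N$ and any $k\le m$ such that $\sigma\Phi_k(R)=1$.*

The labels play no role in this bound. They may be zero, in which case interpolation holds.

### 4.2 SUFFICIENT CONDITION

#### 4.2.1 THE EXACT GROWTH FACTOR

**Theorem 2.** *Under (A.1)–(A.3), the growth factor of IGD is at most $R$. Consequently, for $\mu>0$ and $t\le N/\mu$, the learning rate $t$ is stable on all problems satisfying (A.1) and (A.2) if and only if $\sigma M(1)<1$.*

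#### 4.2.2 A CLOSED FORM FOR EVERY ORDER

Let $\ell=m\sigma/N$, which bounds each $t\|G_j\|$. If $\ell\le2q$, every step is $q$-Lipschitz and $R=q$. Otherwise define

$$g=q\,\frac{\sin\big(\pi(\ell_*-q)/\sigma\big)}{\sin(\pi q/\sigma)},\qquad \ell_*=\min\Big\{\ell,\ q+\frac\sigma2\Big\}. \tag{5}$$

At $q=0$, we use the limit $g=(\sigma/\pi)\sin(\pi\ell_*/\sigma)$.

**Theorem 3.** *Suppose that (A.1)–(A.3) hold and $\ell>2q$. Then one epoch, with the components in any order, is Lipschitz with constant at most $(1+6N\sigma/g)\,g^N$. Moreover,*

$$g^N\le R^N\le(1+6N\sigma/g)\,g^N.$$

*For $m=N$, we have $g=q/\sin(\pi q/\sigma)$ and $\sigma/g\le\pi$.*

**Remark 2.** *Take $\mu=0$ and $t=1$. For real positive semidefinite matrices with $\|\sum_jG_j\|\le\sigma$, where $\sigma>2$, Theorem 3 gives*

$$\Big\|\prod_{j=1}^N(I-G_j)\Big\|\le\frac{1+6\pi N}{\sin^N(\pi/\sigma)}.$$

*For every $N$, some such product has spectral radius at least $\sin^{-N}(\pi/\sigma)$.*

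## 5 CASE STUDIES ON LARGE LEARNING RATES

We now return to the range proposed in the source paper and to the inequality used to derive it. Proofs are in Appendix A.2.

### 5.1 THE GUARANTEED RANGE

Let $T_N$ be the supremum of the $t_0$ such that every $t\in(0,t_0)$ is stable on every ridge regression problem with $N$ rows and $\|A\|^2\le S$.

**Theorem 4.** *Let $\varepsilon=\mu/(NS)\in(0,1/\pi]$. The equation*

$$\sigma_*=\frac{\pi(1-\varepsilon\sigma_*)}{\arcsin(1-\varepsilon\sigma_*)} \tag{6}$$

*has a unique solution in $(2,\pi]$, where the right side is read as $\pi$ if $\varepsilon\sigma_*=1$. It satisfies*

$$\frac{\sigma_*}{(1+\pi/N)^2}\le S\,T_N\le\sigma_*.$$

*The same bounds hold for the class of all problems satisfying (A.1) and (A.2) with $m=N$. The constant $\sigma_*$ increases with $\varepsilon$, equals $\pi$ at $\varepsilon=1/\pi$, and is $2+\frac8\pi\sqrt\varepsilon+O(\varepsilon)$ as $\varepsilon\to0$.*

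For fixed $\mu>0$ and $S$, it follows that

$$T_N=\frac1S\Big(2+\frac8\pi\sqrt{\frac{\mu}{NS}}+O(1/N)\Big).$$

For example, take $N=1000$ and $\mu=S=1$. The classical range ends at about $1.998$ and the proposed range at $1000$, while $2.06<T_N<2.09$.

### 5.2 FIXED DIMENSION

Theorem 4 allows the dimension to grow with $N$. Define $T_{N,d}$ like $T_N$, but with $A\in\mathbb R^{N\times d}$. Here (A.3) is not assumed. Let $W=0.278\ldots$ solve $We^W=1/e$, and set

$$\Theta(q)=\frac{1+q}{1-q}\quad(-1<q\le W),\qquad \Theta(q)=\frac{q\log(1/q)}{W(1-q)}\quad(W\le q<1).$$

This function increases continuously from $0$ to $1/W$.

**Theorem 5.** *Fix $d$, $S$ and $\mu>0$.*

*(a) If $\mu<WdS$, then $\limsup_{N\to\infty}T_{N,d}<\infty$.*

*(b) If $\mu>WdS$, let $\Theta(q_*)=dS/\mu$. Then $T_{N,d}\ge N(1-q_*)/\mu$ for all $N$, and $T_{N,d}/N\to(1-q_*)/\mu$. In particular, if $dS/\mu\le\frac{1+W}{1-W}=1.77\ldots$, then $T_{N,d}\sim2N/(\mu+dS)$.*

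Thus under strong regularization the proposed formula becomes correct once $S$ is replaced by $dS$. Part (a) with $d=1$ shows that commutativity alone does not justify it.

### 5.3 THE MATRIX AM-GM INEQUALITY

**Theorem 6.** *Let $P_1,\dots,P_N$ be positive semidefinite $d\times d$ matrices, real or complex, and let $k=\min\{d,\lfloor N/2\rfloor\}$. Then*

$$\rho(P_N\cdots P_1)^{1/N}\le\frac{\sin(\pi k/N)}{\sin(\pi/N)}\,\Big\|\frac1N\sum_{j=1}^NP_j\Big\|.$$

*For every $N\ge2$ and $d\ge1$, equality holds for some real matrices of rank one.*

The constant is $1$ for $N\le3$. For fixed $d$ it tends, as $N\to\infty$, to the constant $d$ of Recht & Ré (2012). For $d\ge N/2$ it is asymptotic to $N/\pi$.

## 6 CONCLUSION

For $t\le N/\mu$, the worst-case behavior of IGD with weight decay, given the spectral norm of the data, is governed by one scalar equation. When $0<\mu\le NS/\pi$, weight decay can raise the constant $2$ in the learning rate limit, but not beyond $\pi$. In a fixed dimension, a guaranteed range of order $N$ requires regularization proportional to the dimension. Our lower bounds use an unfavorable order of the data, and we make no claim that they are sharp for random orders. We also leave open the source paper's more general penalty $\|D^{1/2}x\|^2$ when $D$ is not a multiple of the identity.

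## REFERENCES

Anonymous. Training by vanilla SGD with larger learning rates. Manuscript.

R. Boczar, L. Lessard, and B. Recht. Exponential convergence bounds using integral quadratic constraints. *IEEE CDC*, 2015.

C. De Sa. Random reshuffling is not always better. *NeurIPS*, 2020.

I. Feshchenko. On the optimal error bound for the first step in the method of cyclic alternating projections. arXiv:1908.00531, 2019.

P. C. Hansen and M. E. Hochstenbach. On spectral properties and fast initial convergence of the Kaczmarz method. arXiv:2601.07498, 2026.

Z. Lai and L.-H. Lim. Recht-Ré noncommutative arithmetic-geometric mean conjecture is false. arXiv:2006.01510, 2020.

L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 26, 2016.

Z. Liu. A graph-theoretic approach to matrix AM-GM: counterexamples and sharp exponential bounds. arXiv:2611.07649, 2026.

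P. Oswald. On the convergence rate of SOR: a worst case estimate. *Computing*, 52, 1994.

P. Oswald and W. Zhou. Random reordering in SOR-type methods. arXiv:1510.04727, 2015.

B. Recht and C. Ré. Beneath the valley of the noncommutative arithmetic-geometric mean inequality: conjectures, case-studies, and consequences. arXiv:1202.4184, 2012.

M. Saether, A. Kolic, T. Poggio, and P. Beneventano. Does weight decay enhance training stability? arXiv:2605.16622, 2026.

R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. arXiv:1604.07130, 2016.

R. Yu and J. Diakonikolas. Tight convergence bounds for the classical Kaczmarz method. arXiv:2609.32034, 2026.

G. Zames. On the input-output stability of time-varying nonlinear feedback systems, Parts I and II. *IEEE Trans. Automat. Control*, 11, 1966.

## A APPENDIX

### A.1 PROOFS FOR SECTION 4

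*Proof of Lemma 1.* Let $\Delta=q^2+r^2+2qr\cos u>0$. Then

$$\phi_r=\frac{q+r\cos u}\Delta,\qquad \phi_r'=-\frac{r(r^2-q^2)\sin u}{\Delta^2},\qquad \phi_r''=-r(r^2-q^2)\frac{\Delta\cos u+4qr\sin^2u}{\Delta^3}.$$

This gives evenness, the sign, the monotonicity in $u$, and concavity where $\cos u\ge0$. If $\cos u=-y$ with $0<y\le q/r$, then $0\le q-ry\le r(1-y)$. Hence

$$\Delta=r^2\sin^2u+(q-ry)^2\le2r^2\sin^2u.$$

So $y\Delta\le2qr\sin^2u$, and again $\phi_r''\le0$.

For the last claim, put $p=r/(q+r)\in(\frac12,1]$, which is nondecreasing in $r$. Then

$$(q+r)\phi_r(u)=\frac{1-p(1-\cos u)}{1-2p(1-p)(1-\cos u)}.$$

The numerator is nonincreasing in $p$, and the denominator is positive and nondecreasing. $\square$

*Proof of Lemma 2.* Each $\Phi_k$ with $k\le m$ is a feasible value of the maximum.

Conversely, fix $u$. An optimal $\beta$ selects the $k$ largest positive values of $\phi_r$ on the grid, for some $k\le m$. If $k=0$, the value is $0<\Phi_1(r)$. Otherwise, by Lemma 1, we can take the selected points to be consecutive grid points in $(-u_r,u_r)$. Write them as $\xi+\theta_l$, where $\theta_l=\pi(2l-k-1)/N$.

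The set of the $\theta_l$ is symmetric about $0$. So the points $-\xi+\theta_l$ also lie in $(-u_r,u_r)$ and give the same sum. By concavity,

$$\sum_l\phi_r(\xi+\theta_l)=\sum_l\frac{\phi_r(\xi+\theta_l)+\phi_r(-\xi+\theta_l)}2\le\sum_l\phi_r(\theta_l)=N\Phi_k(r).$$

The maximum is unchanged if $\phi_r$ is replaced by its positive part. Lemma 1 therefore shows that $(q+r)M(r)$ is nonincreasing. Since $M$ is positive and continuous, the remaining claims follow. $\square$

*Proof of Lemma 3.* In a suitable orthonormal basis of $\mathbb C^k$, we have $U=\operatorname{diag}(e^{\mathrm i\pi(2l-k-1)/n})$ and $c=(1,\dots,1)^{\mathrm T}$. The $(l,l')$ entry of $\sum_jc_jc_j^*$ is $\sum_{j=0}^{n-1}e^{2\pi\mathrm ij(l-l')/n}$. This is $n$ if $l=l'$ and $0$ otherwise.

With $P=qI-\eta cc^{\mathrm T}$, the $j$-th factor is $U^{j-1}PU^{-(j-1)}$. The product telescopes to $U^n(U^{-1}P)^n$, and $U^n=(-1)^{k-1}I$. $\square$

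*Proof of Theorem 1.* If $R=q$, take $A=0$. Otherwise take the stated rows, which satisfy (A.2) by Lemma 3. The matrix $qI+RU$ is invertible. Since the angles are symmetric about $0$,

$$\frac\sigma N\,c^{\mathrm T}(qI+RU)^{-1}c=\sigma\Phi_k(R)=1.$$

Thus $v=(qI+RU)^{-1}c$ satisfies $(qI-\frac\sigma Ncc^{\mathrm T})v=qv-c=-RUv$. By Lemma 3, $K$ has an eigenvalue $\pm R^N$. $\square$

Both upper bounds rest on the following inequality.

**Lemma 4.** *Assume (A.1) and (A.3), fix $r>q$, and put $s=q/r$ and $V_j=(tG_j)^{1/2}$. For two runs of IGD, let $z_j=r^{-j}(x_j-x_j')$. There are vectors $v_j$ such that, for all $n$,*

$$z_n=s^nz_0-\frac1r\sum_{j=1}^ns^{n-j}V_jv_j, \tag{7}$$

$$E_n:=\sum_{j=1}^n\|v_j\|^2\le\sum_{j=1}^ns^{j-1}\langle v_j,V_jz_0\rangle+\frac1{2\pi}\int_{-\pi}^\pi\phi_r(u)\|w_n(u)\|^2\,du, \tag{8}$$

*where $w_n(u)=\sum_{j=1}^n(-1)^je^{\mathrm iju}V_jv_j$.*

*Proof.* Let $H_j$ be the average of $\nabla^2h_j$ on the segment from $x'_{j-1}$ to $x_{j-1}$. Then

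$$x_j-x_j'=(qI-tH_j)(x_{j-1}-x_{j-1}').$$

Since $0\preceq tH_j\preceq V_j^2$, we can write $tH_j=V_jC_jV_j$ with $0\preceq C_j\preceq I$. Put $v_j=C_jV_jz_{j-1}$. Then $z_j=sz_{j-1}-V_jv_j/r$, which gives (7).

As $C_j^2\preceq C_j$, we have $\|v_j\|^2\le\langle V_jv_j,z_{j-1}\rangle$. Substituting (7) and summing gives

$$E_n\le\sum_{j\le n}s^{j-1}\langle v_j,V_jz_0\rangle-\frac1r\sum_{p<j\le n}s^{j-p-1}\langle V_pv_p,V_jv_j\rangle.$$

The last term, with its sign, equals the integral term in (8). To see this, expand $\|w_n\|^2$ and integrate against

$$\phi_r(u)=\frac1r\sum_{p\ge1}(-s)^{p-1}\cos pu. \tag{9}$$

$\square$

*Proof of Theorem 2.* Fix $r>R$, so that $\sigma M(r)<1$, and fix $n$. For $p=1,\dots,N$, set

$$\hat v_p(u)=\sum_{j\le n,\ j\equiv p\ (\mathrm{mod}\ N)}(-1)^je^{\mathrm iju}v_j,\qquad Y(u)=\sum_{p=1}^N\|\hat v_p(u)\|^2.$$

Then $w_n=\sum_pV_p\hat v_p$ and $\hat v_p(u+2\pi l/N)=e^{2\pi\mathrm ipl/N}\hat v_p(u)$. By Parseval's identity, the mean of $Y$ over $[-\pi,\pi]$ is $E_n$.

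The block row $[V_1,\dots,V_N]$ has squared norm $\|t\sum_pG_p\|\le\sigma$. Therefore

$$\|w_n(u+2\pi l/N)\|^2\le\sigma Y(u)\quad\text{for every }l.$$

Discrete orthogonality and the second part of (A.2) give

$$\sum_{l=1}^N\|w_n(u+2\pi l/N)\|^2=N\sum_p\|V_p\hat v_p(u)\|^2\le m\sigma Y(u).$$

After division by $\sigma Y(u)$, these are the constraints of Lemma 2. Hence

$$\frac1N\sum_{l=1}^N\phi_r(u+2\pi l/N)\,\|w_n(u+2\pi l/N)\|^2\le\sigma M(r)Y(u),$$

which also holds when $Y(u)=0$. Averaging over $u$ bounds the integral term in (8) by $\sigma M(r)E_n$.

Grouping indices by epochs gives $\sum_js^{2(j-1)}\|V_jz_0\|^2\le\sigma\|z_0\|^2/(1-s^{2N})$. So (8) and the Cauchy-Schwarz inequality yield

$$\sqrt{E_n}\le\frac{\sqrt{\sigma/(1-s^{2N})}}{1-\sigma M(r)}\,\|z_0\|\quad\text{for all }n.$$

Since $s<1$, Eq.(7) now gives $\|z_n\|\le C\|z_0\|$, with $C$ independent of $n$ and of the runs. The growth factor is thus at most $r$, for every $r>R$.

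Finally, when $q<1$, Lemma 2 shows that $R<1$ exactly when $\sigma M(1)<1$. Together with Theorem 1, this proves the equivalence. $\square$

*Proof of Theorem 3.* Define

$$J(r)=\max\Big\{\frac1{2\pi}\int_{-\pi}^\pi\beta(u)\phi_r(u)\,du:\ 0\le\beta\le1,\ \frac1{2\pi}\int_{-\pi}^{\pi}\beta\le\frac mN\Big\}.$$

By Lemma 1, $(q+r)J(r)$ is nonincreasing, and the maximum is attained by the indicator of $[-\alpha,\alpha)$, where $\alpha=\min\{\pi m/N,u_r\}$. Integrating (9) gives

$$J(r)=\frac{\arg(r+qe^{\mathrm i\alpha})}{\pi q}\quad(q>0),\qquad J(r)=\frac{\sin\alpha}{\pi r}\quad(q=0). \tag{10}$$

*Step 1: $\sigma J(g)=1$.* This is immediate for $q=0$. For $q>0$, put $\gamma=\pi q/\sigma$ and $\alpha_*=\pi\ell_*/\sigma$. Since $\sigma\ge\ell>2q$, we have $0<\gamma<\alpha_*-\gamma\le\pi/2$, and so $g>q$.

Eq.(5) says that $e^{-\mathrm i\gamma}(g+qe^{\mathrm i\alpha_*})$ is real. As $g+qe^{\mathrm i\alpha_*}$ has positive real part, its argument is $\gamma$. Also

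$$q+g\cos\alpha_*=\frac{q\sin\alpha_*\cos(\alpha_*-\gamma)}{\sin\gamma}\ge0.$$

So $\alpha_*\le u_g$, with equality if $\ell_*=q+\sigma/2$. Likewise $\alpha_*\le\pi m/N$, with equality if $\ell_*=\ell$. Hence $\alpha=\alpha_*$ at $r=g$, and (10) gives $J(g)=1/\sigma$.

*Step 2: the lower bound.* The arc $[-\alpha,\alpha)$ contains at most $m$ points of any grid of spacing $2\pi/N$. Use its indicator in Lemma 2 and average over $u$. This gives

$$M(r)\ge J(r)\quad\text{for all }r>q. \tag{11}$$

Thus $\sigma M(g)\ge1$, and $R\ge g$.

*Step 3: the upper bound.* Apply Lemma 4 with $n=N$ and $r=gN/(N-1)$. By (A.2), $\|w_N(u)\|^2\le\sigma E_N$ for all $u$, and the mean of $\|w_N\|^2$ is $\sum_j\|V_jv_j\|^2\le(m/N)\sigma E_N$. The integral term in (8) is therefore at most $\sigma J(r)E_N$. The other term is at most $\sqrt{\sigma E_N}\,\|z_0\|$. Since

$$1-\sigma J(r)\ge1-\frac{q+g}{q+r}\ge\frac{r-g}{2r}=\frac1{2N},$$

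we get $\sqrt{E_N}\le2N\sqrt\sigma\,\|z_0\|$. The sum in (7) has norm at most $\sqrt{\sigma E_N}$, so

$$\|x_N-x_N'\|\le(q^N+2N\sigma r^{N-1})\|z_0\|\le(g^N+2eN\sigma g^{N-1})\|x_0-x_0'\|.$$

The assumptions do not depend on the order of the components, so this proves the Lipschitz bound. Applying it to the problem of Theorem 1 bounds $R^N$.

For $m=N$, we have $\ell_*=q+\sigma/2$. Then $g=q/\sin(\pi q/\sigma)\ge\sigma/\pi$. $\square$

### A.2 PROOFS FOR SECTION 5

*Proof of Theorem 4.* Take $m=N$ and $0<\sigma\le\pi$, so that $q=1-\varepsilon\sigma\in[0,1)$. By Theorems 1 and 2, $t$ is stable on all problems, in either class, exactly when $\sigma M(1)<1$.

Eqs.(10) and (11) did not use the hypothesis $\ell>2q$. At $r=1$ we have $\cos\alpha=-q$, and (10) gives

$$J(1)=\frac{\arcsin q}{\pi q}\in\Big[\frac1\pi,\frac12\Big).$$

To bound $M(1)$ from above, consider a grid sum of the positive part of $\phi_1$, and remove its largest term, which is at most $1$. By unimodality, each remaining term is at most the average of that positive part over the adjacent cell towards the removed point. These cells are disjoint. With (11), we obtain

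$$J(1)\le M(1)\le J(1)+1/N\le(1+\pi/N)J(1). \tag{12}$$

Let $F(\sigma)=\sigma J(1)$, with $q=1-\varepsilon\sigma$. Writing $q=\sin\vartheta$ gives

$$\frac{F(\sigma)}{\sqrt\sigma}=\frac{\vartheta\cot\vartheta}{\pi\sqrt{\varepsilon(1+\sin\vartheta)}}.$$

The right side decreases in $\vartheta\in[0,\pi/2)$, so it increases in $\sigma$. Since $F(2)<1\le F(\pi)$, the equation $F=1$, which is Eq.(6), has a unique solution $\sigma_*\in(2,\pi]$.

At $\sigma=\sigma_*$, (12) gives $\sigma M(1)\ge1$. For $\sigma<\sigma_*$, it gives $\sigma M(1)\le(1+\pi/N)\sqrt{\sigma/\sigma_*}$. These two facts prove the bounds on $T_N$.

The function $\arcsin(q)/q$ is increasing, so $\sigma_*$ increases with $\varepsilon$. Substitution shows that $\sigma_*=\pi$ at $\varepsilon=1/\pi$. Finally, $\arcsin(1-y)=\pi/2-\sqrt{2y}+O(y^{3/2})$ turns Eq.(6) into

$$\sigma_*=2+\frac4\pi\sqrt{2\varepsilon\sigma_*}+O(\varepsilon)=2+\frac8\pi\sqrt\varepsilon+O(\varepsilon).\qquad\square$$

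*Proof of Theorem 5.* Put $\theta=dS/\mu$ and $y_0=1+1/W$. Note that $\log(y_0-1)=1+W=Wy_0$.

We use the following data, for $d\le n\le N$ and $y>0$. Take $n$ rows $a_j=\sqrt{y/(td)}\,c_j$ from Lemma 3 with $k=d$, followed by $N-n$ zero rows. Then

$$\|A\|^2=\frac{ny}{td},\qquad \rho(K)=|q|^{N-n}\,\rho\Big(U^{-1}\big(qI-\tfrac yd\,cc^{\mathrm T}\big)\Big)^n. \tag{13}$$

As $n\to\infty$, $U\to I$ while $c$ stays fixed. For fixed $q$ and $y\ge2q$, the spectral radius on the right therefore tends to $y-q$.

(a) Take $y=y_0$ and $t=ny_0/(dS)$, so that $\|A\|^2=S$. For fixed $n$, as $N\to\infty$,

$$\rho(K)^{1/n}\to e^{-y_0/\theta}\,\rho\Big(U^{-1}\big(I-\tfrac{y_0}d\,cc^{\mathrm T}\big)\Big).$$

As $n\to\infty$, the right side tends to $e^{y_0(W-1/\theta)}>1$. So for one sufficiently large $n$, the corresponding fixed $t$ is unstable for all large $N$.

(b) For $-1<q<1$ and $y\ge0$, define

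$$\psi_q(y)=\begin{cases}\log q+Wy/q,& q>0\text{ and }y\le qy_0,\\ \log(y-q),&\text{otherwise.}\end{cases}$$

For $q>0$, the linear piece is the tangent to $\log(y-q)$ at $y=qy_0$. Thus $\psi_q$ is concave, strictly increasing, and at least $\log\max\{|q|,y-q\}$. Its zero is $(1-q)\Theta(q)$.

For any admissible $A$, the mean of the numbers $t\|a_j\|^2$ is at most $\bar y:=tdS/N=(1-q)\theta$. By Jensen's inequality,

$$\frac1N\log\|K\|\le\frac1N\sum_j\psi_q(t\|a_j\|^2)\le\psi_q(\bar y).$$

This is negative when $q_*<q<1$, which proves the lower bound on $T_{N,d}$.

Conversely, fix $q\in(-1,q_*)$ and let $t=N(1-q)/\mu$. In (13), take $y=\max\{\bar y,qy_0\}$ and $n=\lfloor N\bar y/y\rfloor$, so that $\|A\|^2\le S$. If $y=\bar y$, then $n=N$ and $\frac1N\log\rho(K)\to\log(\bar y-q)$. Otherwise $q>0$, and

$$\frac1N\log\rho(K)\to\Big(1-\frac{\bar y}y\Big)\log q+\frac{\bar y}y\log(y-q).$$

In both cases the limit is $\psi_q(\bar y)>0$. Hence $T_{N,d}\le N(1-q)/\mu$ for large $N$, and we let $q\uparrow q_*$. For the last claim, $\theta\le\frac{1+W}{1-W}$ gives $q_*=\frac{\theta-1}{\theta+1}$. $\square$

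*Proof of Theorem 6.* Let $S=\|\sum_jP_j\|$, and let $\lambda^N\ne0$ be an eigenvalue of the product, where $\lambda=|\lambda|e^{\mathrm iu}$. Following an eigenvector through the product gives nonzero vectors $x_j$, periodic with period $N$, such that $P_jx_{j-1}=\lambda x_j$. Put

$$\nu_j=(x_{j-1}^*P_jx_{j-1})^{1/2}>0,\qquad a_j=P_jx_{j-1}/\nu_j.$$

The Cauchy-Schwarz inequality for the form $P_j$ gives $a_ja_j^*\preceq P_j$. So the Gram matrix $B$ of the $a_j$ satisfies $0\preceq B\preceq SI$. Its rank is at most $m:=\min\{d,N\}$, and hence $\operatorname{tr}B\le mS$.

Since $a_j=\lambda x_j/\nu_j$ and $a_{j+1}^*x_j=\nu_{j+1}$, we have $a_{j+1}^*a_j=\lambda\nu_{j+1}/\nu_j$. The scalar AM-GM inequality gives

$$N|\lambda|\le\operatorname{Re}\Big(e^{-\mathrm iu}\sum_{j=1}^Na_{j+1}^*a_j\Big)=\operatorname{tr}(BZ),$$

where $Z$ is the Hermitian part of $e^{-\mathrm iu}$ times a cyclic shift. The eigenvalues of $Z$ are $\cos(u+2\pi l/N)$. In an orthonormal eigenbasis of $Z$, the diagonal entries of $B/S$ lie in $[0,1]$ and sum to at most $m$. Lemma 2 with $q=0$ and $r=1$ now gives

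$$\operatorname{tr}(BZ)\le S\max_{1\le p\le m}\sum_{l=1}^p\cos\frac{\pi(2l-p-1)}N=S\max_{1\le p\le m}\frac{\sin(\pi p/N)}{\sin(\pi/N)}=S\,\frac{\sin(\pi k/N)}{\sin(\pi/N)}.$$

For equality, take $P_j=c_jc_j^{\mathrm T}$ from Lemma 3 with $n=N$, padded with zeros to dimension $d$. Their mean has norm $1$, and

$$\rho(P_N\cdots P_1)^{1/N}=|c^{\mathrm T}U^{-1}c|=\frac{\sin(\pi k/N)}{\sin(\pi/N)}.\qquad\square$$
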